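# Signed Graph Learning on Random Graphs: A Sharp Degree Threshold for Weak Filters, and How More Signals Can Hurt

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed graph learning (SGL) program of Karaaslanli et al. infers positive and negative edges by minimizing total variation with respect to the net Laplacian. This paper determines how sparse a random graph the program can learn. We consider imbalanced signed Erdős–Rényi graphs with $n$ nodes and mean degree $d\asymp\log n$. The data are $m\ge n^{\Omega(1)}$ Gaussian signals from a weak low-pass filter. We prove that the F1 score of the learned edge set jumps at

$$d=c_*\log\min\{m,n\},\qquad c_*=\frac{1}{2-3\cdot 2^{-2/3}}\approx 9.08 .$$

Below this threshold the score tends to zero for all hyperparameters and all local minimizers. Above it, suitable hyperparameters make the score of every global minimizer tend to one. Collecting more signals can therefore take the optimally tuned score from one to zero, although rounding the rescaled sample covariance recovers the graph exactly in both cases. For constant mean degree and $m\ge\log^3 n$, we prove the same failure for heat, Tikhonov and Gaussian filters of any fixed strength. All results concern the support of the solution, without pruning of small weights.

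## I. Introduction

Gene regulatory networks and many social networks contain both supportive and antagonistic relations, and are naturally modeled as signed graphs. Their edges often have to be inferred from measurements at the nodes. Since these networks are usually sparse, it matters how few edges per node an inference method can handle.

For unsigned graphs, a standard approach looks for the Laplacian on which the measurements are smoothest [2], [3]. Matz and Dittrich [4] carried this idea over to the signed Laplacian. Karaaslanli et al. [5] instead learn one Laplacian for each sign and require the two to have disjoint edge sets. Later work gave a convex alternative [6] and an extension to hidden nodes [7].

Karaaslanli, Banerjee, Maiti and Aviyente [1] derive the program of [5] from the net Laplacian and call it SGL. They bound its Frobenius error when $m$ exceeds a multiple of $n$. The bound contains a term that does not vanish, and it does not say which edges are found. Their simulations do score the edge set, using the best hyperparameters on a grid. We know of no published analysis of this score for SGL.

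The closest negative results concern other estimators. Ying, Cardoso and Palomar [8] show that a large $\ell_1$ penalty makes the Laplacian-constrained likelihood estimator return a complete graph. Su, Bogdan and Candès [9] prove a trade-off between true and false discoveries along the whole Lasso path. More data can also hurt in linear regression, but in the isotropic case optimal ridge tuning removes the effect [10].

In this paper, we find the exact degree threshold of SGL on signed Erdős–Rényi graphs under weak filters. It increases with the number of signals, even under optimal tuning. We also show that SGL fails at constant mean degree for all three filters of [1]. The proofs use node potentials, as in quadratically regularized optimal transport [11], and a leave-one-out argument in the spirit of [12].

## II. Background

### A. Notations

Logarithms are natural and $x_+=\max\{x,0\}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ is the largest absolute entry. Unmarked vector norms are Euclidean. An unordered pair of distinct nodes is written $e=ij$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Implied constants may depend on all fixed parameters.

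### B. Random Signed Graphs

Each node receives a uniform polarity $s_i\in\{\pm1\}$, and each pair is an edge with probability $d/n$. An edge $ij$ has sign $s_is_j$, reversed with a fixed probability $\zeta\in(0,1/2]$. All choices are independent. This is the Erdős–Rényi model of [1], with independent reversals in place of a fixed fraction of them.

The resulting graph $G$ has edge set $E=E^+\cup E^-$, adjacency matrix $A$ and net Laplacian $L=\operatorname{diag}(A\mathbf 1)-A$.

### C. Smooth Signed Graph Signals

Given $G$, the columns of $X\in\mathbb R^{n\times m}$ are independent $\mathcal N(0,\Sigma)$ vectors with

$$\Sigma=g(L/\kappa),\qquad g(z)=1-z+z^2q(z), \tag{1}$$

where $q$ is a fixed real function, analytic at zero. A larger $\kappa$ means a weaker filter. Multiplying $\Sigma$ by a positive scalar would only rescale the hyperparameters below.

The filters $H$ of [1] act on $\hat L=(L-\lambda_{\min}I)/w$, where $w=\lambda_{\max}-\lambda_{\min}$, and give $\Sigma=H^2$. Up to a scalar, they have the form (1):

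- The heat filter $e^{-\eta\hat L}$ has $g(z)=e^{-z}$ and $\kappa=w/(2\eta)$.
- The Tikhonov filter $(I+\eta\hat L)^{-1}$ has $g(z)=(1+z/2)^{-2}$ and $\kappa=(w/\eta-\lambda_{\min})/2$.
- The Gaussian filter $(\hat L+\eta I)^{-1}$ is a multiple of the Tikhonov filter with parameter $1/\eta$.

### D. Learning the Signed Graph

For $\alpha_1,\alpha_2>0$, SGL solves

$$\begin{aligned}\min_{L^+,L^-}\ &\operatorname{tr}\big(X^\top(L^+-L^-)X\big)+\alpha_1\|L^+\|_F^2+\alpha_2\|L^-\|_F^2\\ \text{s.t. }\ &\operatorname{tr}L^+=\operatorname{tr}L^-=2n,\qquad L^+_{ij}L^-_{ij}=0\ \ (i\ne j),\end{aligned}\tag{2}$$

over Laplacians of graphs with nonnegative weights. Let $\hat E^\pm$ be the edge sets of a local minimizer, and let $\hat E$ be their union. We score them by

$$\mathrm{F1}=\frac{2\left(|\hat E^+\cap E^+|+|\hat E^-\cap E^-|\right)}{|\hat E|+|E|}.$$

This is a weighted mean of the F1 scores of the two signs, whose plain mean is the macro F1 of [1]. In our model, $\mathrm{F1}\to1$ implies that macro F1 tends to one. If $\mathrm{F1}\to0$, the worse of the two scores tends to zero, so macro F1 is at most $1/2+o(1)$.

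## III. Structure of the Learned Graph

### A. Optimality Conditions

Let $S=XX^\top/m$ and define

$$M=\kappa(I-S),\quad M^\circ=\kappa(I-\Sigma),\quad R=M^\circ-L,\quad r_i=\sum_j|R_{ij}|.$$

We treat one sign $\sigma\in\{\pm1\}$ at a time and usually omit it from the notation. Let $N_i$ be the set of $\sigma$-neighbors of $i$ in $G$. Put $u_i=|N_i|$, and let $\bar u_i$ count the edges of sign $-\sigma$ at $i$. Thus $\sigma L_{ii}=u_i-\bar u_i$. Set $b_{ij}=-\sigma M_{ij}$ and $y_i=\sigma M_{ii}$, and define $b^\circ,y^\circ$ from $M^\circ$ in the same way.

Let $\alpha$ be the hyperparameter of sign $\sigma$. Let $v$ be the vector of $\sigma$-weights multiplied by $2\alpha\kappa/m$, and put $D_i=\sum_jv_{ij}$. The trace constraint becomes $\sum_ev_e=2\alpha\kappa n/m$. Up to an additive constant and a positive factor depending on $\alpha$, this sign contributes

$$J_\sigma(v)=\tfrac12\|v\|^2+\tfrac14\|D\|^2-\langle b,v\rangle-\tfrac12\langle y,D\rangle$$

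to the objective.

With the other sign held fixed, this is a convex problem on a simplex. Every local minimizer therefore has a multiplier $\mu$ and *potentials* $a_i$ such that

$$2a_i=D_i-y_i-\mu,\qquad v_{ij}=(b_{ij}-a_i-a_j)_+\quad\text{for }ij\notin\hat E^{-\sigma}. \tag{3}$$

Expanding $J_\sigma$ shows that moving weight $x$ from a learned $\sigma$-edge to another pair $ij$ changes $J_\sigma$ by at most

$$x\,(v_{ij}-b_{ij}+a_i+a_j)+2x^2. \tag{4}$$

### B. Node Overflow

Nodes with negative potentials tend to be joined to one another, so a sparse solution has few of them. For a given $\mu$, this suggests the *reduced problem*

$$a^*=\operatorname*{argmin}_{a\ge0}\Phi(a),\qquad \Phi(a)=\tfrac12\sum_{ij}(b^\circ_{ij}-a_i-a_j)_+^2+\sum_i\big(a_i^2+(y_i^\circ+\mu)a_i\big).$$

Write $v^*_{ij}=(b^\circ_{ij}-a_i^*-a_j^*)_+$ and $D_i^*=\sum_jv^*_{ij}$. The gradient $h=\nabla\Phi(a^*)$ satisfies

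$$h_i=2a_i^*+y_i^\circ+\mu-D_i^*\ge0,\qquad h_ia_i^*=0. \tag{5}$$

We call $h_i$ the *overflow* of node $i$. It is the weight that the objective demands at $i$ and the reduced solution does not supply. Since $a^*\ge0$,

$$h_i\ \ge\ \mu-\bar u_i+\sum_{j\in N_i}\min\{a_j^*,1\}-r_i. \tag{6}$$

*Remark 1 (informal guide, not used in the proofs).* If true edges receive weight about $\omega$, then $\mu\approx\omega d/2$ and typical potentials are about $(1-\omega)/2$. Even as $\omega\to0$, (6) makes the nodes with $u_i>2\bar u_i$ overflow. There are $k\approx ne^{-d/(2c_*)}$ of them, and they place their overflow on false edges among themselves. Sampling noise breaks ties, so each uses about $\min\{k,\sqrt m\}$ partners. The count $k\min\{k,\sqrt m\}$ exceeds $n$ exactly when $d<c_*\log\min\{m,n\}$.

## IV. Theoretical Analysis

### A. A Sharp Degree Threshold

We use three assumptions.

- **(A1)** $d/\log n\to c\in(0,\infty)$.
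- **(A2)** $\log\min\{m,n\}/\log n\to\nu\in(0,1]$.
- **(A3)** The filter is weak: w.h.p. $K_n\log n\le\kappa\le n^{o(1)}$ for some sequence $K_n\to\infty$. The scale $\kappa$ may depend on $G$.

Under (A1), Lemma 1 in Appendix A gives $w\asymp\log n$ w.h.p. Thus (A3) covers the heat and Tikhonov filters when $n^{-o(1)}\le\eta\to0$, however slowly $\eta$ decreases.

**Theorem 1.** *Assume (A1)–(A3), and let $c_*=(2-3\cdot2^{-2/3})^{-1}$.*

*(a) If $c<c_*\nu$, the supremum of F1 over all $\alpha_1,\alpha_2>0$ and all local minimizers of (2) tends to $0$ in probability.*

*(b) If $c>c_*\nu$, take $\alpha_1=\alpha_2=\omega_1md/(8\kappa)$, where $\omega_1>0$ is a sufficiently small constant. Then the infimum of F1 over all global minimizers of (2) tends to $1$ in probability.*

The proof is in Appendix B. Part (a) applies even to hyperparameters chosen with knowledge of the true graph.

For $m\ge n$, which includes the range of the error bound in [1], the threshold is $c_*\log n$. For any $c\in(0,c_*)$, SGL succeeds with $m=n^\nu$ signals when $0<\nu<c/c_*$. It fails for every tuning once $m\ge n^{\nu'}$ with $\nu'>c/c_*$.

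### B. Constant Mean Degree

At constant mean degree, the filter need not be weak.

**Theorem 2.** *Fix $d>0$ and $\eta>0$. Use the heat, Tikhonov or Gaussian filter of Section II-C, and let $m\ge\log^3n$. Then the supremum of F1 over all $\alpha_1,\alpha_2>0$ and all local minimizers of (2) tends to $0$ in probability.*

The proof is in Appendix C. The scaling experiment of [1] keeps the mean degree fixed and takes $m=20n$. It shows a slight decline with $n$, which the authors attribute to a narrower search grid. That experiment uses Barabási–Albert graphs, which we do not analyze. On Erdős–Rényi graphs, Theorem 2 shows that no grid can prevent the decline.

### C. Source of the Failure

In both theorems the data contain enough information to find the edges.

**Proposition 1.** *Round each $\kappa S_{ij}$, $i\ne j$, to the nearest of $-1,0,1$. Under (A1)–(A3), the result equals $A$ w.h.p. In the setting of Theorem 2, its F1 score tends to one in probability.*

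*Remark 2.* Weak filters are the regime to which the Frobenius penalty is matched. Suppose that $G$ is a nonempty unsigned graph and $S=I-L/\kappa$. The objective of [2] at $L'$ is then $\alpha\|L'-mL/(2\alpha\kappa)\|_F^2$ plus a constant, so a suitable $\alpha$ recovers $G$ exactly. In the signed program, feasible pairs satisfy

$$\|L^+\|_F^2+\|L^-\|_F^2=\|L^+-L^-\|_F^2+2\sum_iL^+_{ii}L^-_{ii},$$

and the last term prevents this completion of the square.

*Remark 3.* The theorems concern the support of the minimizers of (2). Pruning small weights, or restricting the candidate edges as in the fast algorithm of [1], gives other estimators to which the theorems do not apply.

## V. Conclusions

On imbalanced signed Erdős–Rényi graphs with logarithmic degree, weak filters and at least polynomially many signals, the threshold of SGL is $c_*\log\min\{m,n\}$. Below it, better solvers and better tuning cannot give the program a consistent edge set. The failure also occurs at constant mean degree for all three filters of [1]. The threshold for filters of fixed strength at logarithmic degree remains open.

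## Appendix A: Auxiliary Lemmas

*Setting I* refers to (A1)–(A3), and *Setting II* to the hypotheses of Theorem 2. We condition on polarities with $|\sum_is_i|\le n^{2/3}$, which holds w.h.p. The pairs are then independent. Each is a $\sigma$-edge with probability between $\zeta d/n$ and $d/n$, and $\mathbb Eu_i=(1+O(n^{-1/3}))d/2$.

We use the following case of the Hanson–Wright inequality [14]. If $z_1,\dots,z_m$ are independent standard Gaussian vectors, $K$ is a fixed matrix and $m\ge\log n$, then with probability at least $1-n^{-3}$,

$$\Big|\sum_k\big(z_k^\top Kz_k-\operatorname{tr}K\big)\Big|=O\big(\|K\|_F\sqrt{m\log n}\big). \tag{7}$$

Put $\varphi(x)=x\log x-x+1$ and $\xi=n^{-1/2}+C\kappa\sqrt{\log n/m}$, where $C$ is a large constant.

**Lemma 1.** *The following hold w.h.p. for both signs.*

*(a) In both settings, all degrees are $O(\log n)$, $|E^\sigma|=(1+o(1))nd/4$, and $\sum_i(u_i-d/2)^2=O(nd)$. Moreover $\|M^\circ\|_\infty=O(\log n)$ and $\|M-M^\circ\|_{\max}\le\frac C2\kappa\sqrt{\log n/m}\le\xi/2$.*

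*(b) In Setting I:*

- *$\xi=n^{-\nu/2+o(1)}$, $\max_ir_i=o(d)$ and $\max_{i\ne j}|R_{ij}|=o(1)$.*
- *Any two nodes have at most two common neighbors.*
- *For fixed $\delta>0$ and all sets $U,U'$ of at least $\delta n$ nodes, at least $(\zeta-o(1))(d/n)|U||U'|$ pairs in $U\times U'$ are $\sigma$-edges.*
- *For fixed $x,\bar x>0$, the number of nodes with $(u_i,\bar u_i)=(\lfloor xd/2\rfloor,\lfloor\bar xd/2\rfloor)$ is $n^{1-c(\varphi(x)+\varphi(\bar x))/2+o(1)}$, provided the limiting exponent is positive. We say that these nodes have type $(x,\bar x)$.*

*(c) In Setting II, $\xi=o(1)$ and $\sum_ir_i=o(n)$.*

*Proof.* The statements about $G$ are standard random graph estimates [13]. The maximum degree follows from Chernoff's bound. The sums and counts follow from Poisson approximation and Chebyshev's inequality, since the degrees of two nodes depend on only one common pair. The expected number of pairs with three common neighbors is at most $n^5(d/n)^6=o(1)$. For given $U,U'$, a relative deficit of $d^{-1/4}$ has probability $e^{-\Omega(n\sqrt d)}$, and there are at most $4^n$ choices of the sets.

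The sampling error bound follows from (7), because $\Sigma_{ii}=O(1)$. It remains to bound $R$ and $\kappa$.

In Setting I, $\Lambda=\|L\|_\infty=O(\log n)=o(\kappa)$. The Taylor series of $g$ gives $\|R\|_\infty=O(\Lambda^2/\kappa)=o(d)$. By induction, the off-diagonal entries of $L^k$ have magnitude at most $k\Lambda^{k-1}$. Hence those of $R$ are $O(\Lambda/\kappa)=o(1)$.

In Setting II, the maximum degree is $O(\log n/\log\log n)$. By the second moment method, some node has $\lfloor\log n/(2\log\log n)\rfloor$ positive edges and no negative ones. Since $\max_i|L_{ii}|\le w\le2\|L\|_\infty$, we obtain

$$\kappa\asymp\|L\|_\infty\asymp\log n/\log\log n .$$

In particular, $\xi=o(1)$.

We claim that $\Psi=q(L/\kappa)$ has $\|\Psi\|_\infty=O(1)$. For the heat filter this holds because $q$ is entire. For the Tikhonov filter, $\Psi=(P^2+2P)/4$, where $P=(T-A/(2\kappa))^{-1}$ and $T$ is diagonal with entries $1+L_{ii}/(2\kappa)\ge1/(1+\eta)$. Each node starts $O(\log n)$ walks of length two, by Chernoff's bound applied to the edges at its neighbors. So $T^{-1}A/(2\kappa)$ has $\infty$-norm $O(1)$, and its square has $\infty$-norm $o(1)$. The Neumann series gives $\|P\|_\infty=O(1)$, proving the claim.

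Finally, $R=-L\Psi L/\kappa$ with $\Psi$ symmetric. Therefore $\|R\|_\infty=O(\log n)$ and $\sum_ir_i=O\big(\kappa^{-1}\sum_i(u_i+\bar u_i)^2\big)=o(n)$. ∎

We work on the event of Lemma 1 from now on. By Cauchy–Schwarz, any $k$ nodes meet $O(d\sqrt{kn})$ edges. In particular, $o(n)$ nodes meet $o(nd)$ edges.

**Lemma 2.** *Fix $\varepsilon_0>0$. In either setting, suppose that a local minimizer has $\mathrm{F1}\ge\varepsilon_0$. Then, for some sign, the reduced problem with the multiplier $\mu$ of (3) satisfies:*

*(a) $\|h\|_1=O(\xi nd+\sqrt n\log^2n)$, which is $o(n)$;*

*(b) at least $\delta n$ nodes have $a_i^*\le1/2+o(1)$, for a constant $\delta>0$;*

*(c) $\mu\ge-o(d)$ in Setting I, and $\mu\ge-O(1)$ in Setting II.*

*The bounds are uniform over hyperparameters and local minimizers.*

*Proof.* The hypothesis gives $|\hat E|=O(nd)$ and a sign $\sigma$ with $|\hat E^\sigma\cap E^\sigma|=\Omega(nd)$. Put $\tilde a_i=(a_i)_++\xi$ and $\tilde v_{ij}=(b^\circ_{ij}-\tilde a_i-\tilde a_j)_+$.

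Let $\theta_i=1$ if $a_i^*>\tilde a_i$, and $\theta_i=-1$ otherwise. Then $(\theta_i+\theta_j)(v^*_{ij}-\tilde v_{ij})\le0$ for every pair, so

$$\langle\theta,\,h-\nabla\Phi(\tilde a)\rangle\ge2\|a^*-\tilde a\|_1 .$$

If $h_i>0$, then $a_i^*=0$ and $\theta_i=-1$. Using the first equation of (3) to bound the gradient, we obtain

$$\|h\|_1+2\|a^*-\tilde a\|_1\le\|\nabla\Phi(\tilde a)\|_1\le2\|\tilde a-a\|_1+n\xi+2\|\tilde v-v\|_1. \tag{8}$$

For each sign, let $B^\pm$ be the set of nodes with potential below $-\xi$. By (3), a pair inside $B^\pm$ that is not in $\hat E$ has $|b^\circ_{ij}|>\xi$. Each node lies in $O(\log n/\xi)$ such pairs. Counting the pairs inside $B^\pm$ gives

$$|B^\pm|=O\big(|\hat E|^{1/2}+\log n/\xi\big)=O(\sqrt n\log n).$$

For $i\in B^\sigma$ we have $D_i+2|a_i|=y_i+\mu=O(\log n+\mu_+)$. Every other node has $|\tilde a_i-a_i|\le2\xi$. The pairs fall into four classes.

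1. Outside $\hat E$, (3) gives $v_e=\tilde v_e=0$.
2. On edges of $\hat E^\sigma$ that avoid $B^\sigma$, we have $|\tilde v_e-v_e|\le5\xi$.
3. On edges of $\hat E^{-\sigma}$ that avoid $B^{-\sigma}$, (3) for the sign $-\sigma$ gives $b_e<2\xi$. Hence $v_e=0$ and $\tilde v_e\le3\xi$.
4. The remaining pairs contribute $O(\log n+\mu_+)$ to $\|\tilde v-v\|_1$ for each node of $B^+\cup B^-$.

The right side of (8) is therefore $O\big(\xi nd+\sqrt n\log n\,(\log n+\mu_+)\big)$. If $\mu\ge2\|M^\circ\|_\infty+\log n$, then (5) gives $h_i\ge\mu/2$ for every $i$, contradicting this bound. Hence $\mu_+=O(\log n)$. This proves (a) and shows that $\|a^*-\tilde a\|_1=o(n)$.

All but $o(nd)$ edges of $E^\sigma$ have $b_e\le1+o(1)$. If such an edge is in $\hat E^\sigma$, one of its ends has $a_i\le1/2+o(1)$. These ends meet $\Omega(nd)$ edges, so there are $\Omega(n)$ of them. Together with $\|a^*-\tilde a\|_1=o(n)$, this proves (b).

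Among the nodes in (b), choose one with $|L_{ii}|=O(\sqrt d)$ and, in Setting II, with $r_i\le1$. By (5), $\mu\ge-2a_i^*-y_i^\circ$, which proves (c). ∎

The next two lemmas are for Setting I. For $\mu\le d/2$, write

$$\omega=2\mu_+/d,\qquad \bar a=(1-\omega)/2 .$$

**Lemma 3.** *Uniformly in $\mu\le d/2$, we have $\sum_{e\in E^\sigma}(v_e^*-\omega)^2=o(nd)$. For fixed $\varepsilon>0$, only $o(n)$ nodes have $a_i^*<\bar a-\varepsilon$. If $\omega$ is bounded away from zero, only $o(n)$ nodes have $a_i^*>\bar a+\varepsilon$.*

*Proof.* Let $p_i=\min\{a_i^*,1\}$. For $ij\in E^\sigma$ let $t_{ij}=(1-p_i-p_j)_+$, and put $T_i=\sum_{j\in N_i}t_{ij}$. Then $t_e=v_e^*+o(1)$ and $T_i=D_i^*+o(d)$.

If $a_i^*\le1$, (5) gives $0\le T_i+h_i=\mu+u_i-\bar u_i+o(d)$. If $a_i^*>1$, it gives $T_i=h_i=0$ and $\mu+u_i-\bar u_i\le o(d)$. In both cases,

$$T_i+h_i=(\mu+u_i-\bar u_i)_++o(d).$$

We use the inequality

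$$(x_+-x'_+)^2\le(x_+-x'_+)(x-x'). \tag{9}$$

Since $h_i(\bar a-p_i)\ge0$, it yields

$$\sum_{e\in E^\sigma}(t_e-\omega)^2\le\sum_i(\bar a-p_i)(T_i-\omega u_i)\le\sum_i|T_i+h_i-\omega u_i|=o(nd),$$

where the last step is Lemma 1(a).

Every $\sigma$-edge inside $\{i:a_i^*<\bar a-\varepsilon\}$ has $t_e\ge\omega+2\varepsilon$. This set therefore spans $o(nd)$ such edges, so it has $o(n)$ nodes by Lemma 1(b). Inside $\{i:a_i^*>\bar a+\varepsilon\}$ we have $t_e\le(\omega-2\varepsilon)_+$, and the same argument applies. ∎

Overflowing nodes are rare, so we need this conclusion within every neighborhood. Define

$$\ell_j(z)=\sum_{k\in N_j}(1-z-a_k^*)_+ .$$

This function is nonincreasing, and $\ell_j(a_j^*)=D_j^*+o(d)$. Hence (5) gives

$$a_j^*\le z\le1\ \Longrightarrow\ \ell_j(z)\le\mu+u_j-\bar u_j+o(d), \tag{10}$$

$$a_j^*>z\ge0\ \Longrightarrow\ \ell_j(z)\ge\mu+u_j-\bar u_j-o(d). \tag{11}$$

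**Lemma 4.** *Fix $\varepsilon,\delta,\omega_0\in(0,1/2)$. W.h.p., the following hold for all $\mu\in[-d,d/2]$ and all nodes $i$.*

*(a) If $\omega\ge\omega_0$, all but $\varepsilon d$ nodes $j\in N_i$ have $|a_j^*-\bar a|\le\varepsilon$.*

*(b) If at least $\delta n$ nodes have $a_k^*\le1/2+\varepsilon/4$, all but $\varepsilon d$ nodes $j\in N_i$ have $a_j^*\ge\bar a-\varepsilon$.*

*Proof.* Part (a) covers (b) when $\omega\ge\zeta\delta\varepsilon/4$, so in (b) we assume $\omega<\zeta\delta\varepsilon/4$.

*Step 1: Removing a node.* Round $\mu$ and $1/\kappa$ down to multiples $\mu'$ and $1/\kappa'$ of $1/n$. Primes refer to the reduced problem for the graph $G-i$, with net Laplacian $L'$, at these values. We show that $\Delta=(a_j^*-a_j')_{j\ne i}$ satisfies

$$\|\Delta\|^2=O(\log n). \tag{12}$$

We have $M^\circ=f(L)$, where $f(z)=\kappa(1-g(z/\kappa))$ is $O(1)$-Lipschitz for $|z|=O(\log n)$. Rounding $1/\kappa$ changes $f$ there by $O(\log^2n/n)$. For symmetric matrices $P,Q$, expansion in the two eigenbases gives

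$$\|f(P)-f(Q)\|_F\le\operatorname{Lip}(f)\,\|P-Q\|_F .$$

Also $\|L-(L'\oplus L_{ii})\|_F^2=3(u_i+\bar u_i)$. Away from node $i$, the data of the two problems thus satisfy $\|b^\circ-b'\|^2+\|y^\circ-y'\|^2=O(\log n)$.

By (5), $\Delta_j(h_j-h'_j)\le0$ for $j\ne i$. By (9),

$$-(\Delta_j+\Delta_k)(v^*_{jk}-v'_{jk})\ge-\tfrac14(b^\circ_{jk}-b'_{jk})^2 .$$

Summing the first inequality over $j$ and inserting the second gives

$$2\|\Delta\|^2\le\|\Delta\|\big(\|y^\circ-y'\|+\sqrt n\,|\mu-\mu'|+\|v^*_{i\cdot}\|\big)+\tfrac14\|b^\circ-b'\|^2 .$$

Since $\|v_{i\cdot}^*\|^2\le\sum_{j\ne i}(b_{ij}^\circ)^2=O(\log n)$, this proves (12).

*Step 2: Most nodes of $G-i$ are good.* Compute $\omega$ and $\bar a$ from $\mu'$; this changes them by $O(1/n)$, which is negligible below. For a constant $\gamma>0$, call $j$ *good* if

$$|L'_{jj}|\le d^{2/3},\qquad \ell_j'(\bar a-\varepsilon)\ge\omega d/2+\gamma d,$$

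and, in case (a), also $\ell_j'(\bar a+\varepsilon)\le\omega d/2-\gamma d$.

The graph $G-i$ inherits the properties used in Lemma 3, so that lemma applies to $a'$. In case (a), all but $o(n)$ nodes $j$ have $(1+o(1))d/2$ $\sigma$-neighbors, of which all but $o(d)$ satisfy $|a_k'-\bar a|\le\varepsilon/2$. Hence all but $o(n)$ nodes are good with $\gamma=\min\{\varepsilon/2,\omega_0\}/4$.

In case (b), (12) shows that $U=\{k:a_k'\le1/2+\varepsilon/2\}$ has at least $\delta n-O(\log n)$ nodes. By Lemma 1(b), all but $o(n)$ nodes have at least $\zeta\delta d/2$ $\sigma$-neighbors in $U$. Each such neighbor contributes at least $\varepsilon/2$ to $\ell'_j(\bar a-\varepsilon)$. Hence all but $o(n)$ nodes are good with $\gamma=\zeta\delta\varepsilon/8$.

*Step 3: Most neighbors of $i$ are good.* For fixed $i,\mu',\kappa'$, the set of nodes that are not good is determined by $G-i$. It is therefore independent of the edges at $i$. If it has at most $\delta'n$ nodes, it contains $\varepsilon d/2$ neighbors of $i$ with probability at most $(2e\delta'/\varepsilon)^{\varepsilon d/2}$. This is below $n^{-5}$ for a small constant $\delta'$. A union bound covers all $O(n^3\log n)$ triples $(i,\mu',\kappa')$.

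*Step 4: Restoring the node.* A node $k\ne i$ is adjacent to at most two members of $N_i$. Cauchy–Schwarz and (12) give, for $z=\bar a\pm\varepsilon$,

$$\sum_{j\in N_i}|\ell_j(z)-\ell_j'(z)|\le2u_i+\sum_{j\in N_i}\sum_{k\in N_j\setminus\{i\}}|\Delta_k|=O(\log^{3/2}n).$$

So the difference exceeds $\gamma d/2$ for only $o(d)$ neighbors. For every other good neighbor, (10) forces $a_j^*>\bar a-\varepsilon$. In case (a), (11) also forces $a_j^*\le\bar a+\varepsilon$. ∎

## Appendix B: Proof of Theorem 1

### A. Below the Threshold

Let $x=2^{1/3}$. Direct calculation gives $\varphi(x)+\varphi(x/2)=1/c_*$. Since $c<c_*\nu$, Lemma 1(b) provides small constants $\tau,\tau'>0$ such that at least $n^{1-\nu/2+\tau'}$ nodes have type $(x,x/2-\tau)$, for each sign.

Fix $\varepsilon_0>0$, and suppose that some local minimizer has $\mathrm{F1}\ge\varepsilon_0$. Take $\sigma,\mu,\delta$ from Lemma 2, and let $i$ have the above type.

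If $\mu>d/2$, then (6) gives $h_i\ge(1-x/2-o(1))d/2\ge1$.

If $\mu\le d/2$, Lemma 2 gives $\mu\ge\omega d/2-o(d)$ and the hypothesis of Lemma 4(b). Then (6) yields

$$h_i\ge\frac d2\Big[\omega-\frac x2+\tau+\frac{x(1-\omega)}2-O(\varepsilon)\Big]=\frac d2\Big[\tau+\omega\Big(1-\frac x2\Big)-O(\varepsilon)\Big]\ge1$$

when $\varepsilon$ is small compared with $\tau$.

In both cases $\|h\|_1\ge n^{1-\nu/2+\tau'}$. But Lemma 2(a) gives $\|h\|_1\le n^{1-\nu/2+o(1)}$. Hence w.h.p. no local minimizer, for any hyperparameters, has $\mathrm{F1}\ge\varepsilon_0$. ∎

### B. Above the Threshold

Since $c>c_*\nu$, we can fix $\beta$ with

$$\max\{1-c/(2c_*),\,1-\nu\}<\beta<1-\nu/2 .$$

Let $\varepsilon,\omega_1\in(0,1/4)$ be small constants. Because $\alpha_1=\alpha_2$, the program minimizes $J=J_++J_-$, with total weight $\omega_1nd/4$ for each sign. A *false* $\sigma$-edge is a member of $\hat E^\sigma\setminus E^\sigma$.

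*Step 1: A comparison graph.* For each sign, let $\check v$ be $v^*$ restricted to $E^\sigma$. Its total weight is continuous in $\mu$, and equals $\omega nd/4+o(nd)$ by Lemma 3. Choose $\mu$ so that the total is exactly $\omega_1nd/4$. Then $\omega=\omega_1+o(1)$, and the two vectors $\check v$ form a feasible point.

Let $W=\{i:a_i^*\le\varepsilon\}$. Lemma 4(a) gives $\ell_i(\varepsilon)\ge(u_i-\varepsilon d)(1/2-2\varepsilon)$ for every $i$. By (10), each $i\in W$ satisfies

$$u_i-2\bar u_i\ge-O(\varepsilon+\omega_1)\log n .$$

Independence of the pairs gives

$$\mathbb E\,2^{(u_i-2\bar u_i)/3}\le\exp\Big(\frac d2\big(2^{1/3}+2^{-2/3}-2+o(1)\big)\Big)=n^{-c/(2c_*)+o(1)} .$$

For small $\varepsilon$ and $\omega_1$, Markov's inequality shows that $|W|\le n^\beta/\log^3n$ w.h.p.

*Step 2: Global minimizers are close to the comparison graph.* Given the above properties of $G$, this step uses only $\|M-M^\circ\|_{\max}\le\xi$. Put $z_{ij}=b_{ij}-a_i^*-a_j^*-2\xi$ and define the nonnegative function

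$$\Gamma(v)=\big\|\tfrac12(D-y-\mu\mathbf 1)-a^*-\xi\mathbf 1\big\|^2+\sum_e\Big[\tfrac12\big(v_e-(z_e)_+\big)^2+v_e(-z_e)_+\Big].$$

Expansion gives $\Gamma(v)=J_\sigma(v)-\mu\sum_ev_e+\text{const}$. Global minimizers therefore minimize the sum of $\Gamma$ over the two signs.

A pair outside $E^\sigma$ has $b_e^\circ\le o(1)$, so $v_e^*>0$ only if both its ends lie in $W$. At $\check v$, the terms of $\Gamma$ are bounded as follows.

- Each edge of $E^\sigma$ and each node outside $W$ contributes $O(\xi^2)$.
- Each node of $W$ contributes $O(\log^2n)$.
- Each other pair contributes at most $(v_e^*)^2/2$, for a total of $O(|W|\log n)$.

Thus $\Gamma(\check v)\le n^\beta$, and every global minimizer has $\Gamma(v)\le2n^\beta$ for both signs. With Lemma 3, this shows that all but $o(nd)$ edges of $E^\sigma$ have $v_e=z_e+o(1)=\omega+o(1)$. In particular, they are learned with the correct sign.

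Let $\hat\mu$ and $a$ be the multiplier and potentials of this minimizer in (3). Apply (3) to one of these edges whose ends both contribute $o(1)$ to $\Gamma$. This gives $\hat\mu=\mu+o(1)$. Consequently, for each fixed $\gamma>0$,

$$|a_i-a_i^*|\le\gamma\quad\text{for all but }O(n^\beta)\text{ nodes.} \tag{13}$$

By (3), all potentials are at least $-O(\log n)$. A node with a learned $\sigma$-edge then has potential at most $O(\log n)$, so $D_i=O(\log n)$ for all $i$.

A false edge has $a_i+a_j<b_{ij}\le o(1)$. It therefore meets $\hat W=\{i:a_i\le\varepsilon/2\}$, which has $O(n^\beta)$ nodes by (13). Hence

$$\text{the false edges have total weight }O(n^\beta\log n). \tag{14}$$

It remains to show that their number is $o(nd)$.

*Step 3: The case $\nu<1$.* We show that a small change of the data forces substantial weight onto any given false edge. Condition on $G$, and put

$$t=\log n/\sqrt\kappa=o(\sqrt{\log n}),\qquad \rho=\kappa t/\sqrt m=n^{-\nu/2+o(1)} .$$

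For $e=ij\notin E^\sigma$ and standard basis vectors $\mathbf e_i,\mathbf e_j$, define

$$X'=\Big(I+\frac{\sigma t}{\sqrt m}\,\mathbf e_i\mathbf e_j^\top\Sigma^{-1}\Big)X .$$

The columns of $X'$ are independent and Gaussian, with covariance within $O(t/\sqrt m)$ of $\Sigma$ in Frobenius norm. Also $\|\Sigma-I\|_\infty=o(1)$. By (7), under the law of $X'$, the log-likelihood ratio of the two laws is $O(t^2+t\sqrt{\log n})=o(\log n)$, except with probability $n^{-3}$. So for every measurable set $\mathcal F$,

$$\Pr(X'\in\mathcal F)\le n^{o(1)}\Pr(X\in\mathcal F)+n^{-3}. \tag{15}$$

Suppose that $X$ satisfies the sampling bound of Lemma 1(a). Then $\|\Sigma^{-1}S-I\|_{\max}=O(\sqrt{\log n/m})$. Passing to $X'$ raises $b_e$ by $\rho$, apart from errors of size $O(\rho\sqrt{\log n/m})$ in row and column $i$ of $M$. Since $\rho=o(\xi)$, Step 2 applies to $X'$ as well.

At every feasible point with degrees $O(\log n)$, the new objective is

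$$J'=J-\rho\,(v_e^\sigma-v_e^{-\sigma})+o(\rho^2), \tag{16}$$

because $\sqrt{\log n/m}\,\log n/\rho=\sqrt{\log n/\kappa}\to0$.

Now suppose that $e$ is a false $\sigma$-edge of some global minimizer for $X$. Move weight $\rho/4$ to $e$ from a true edge of weight $\omega+o(1)$. By (4), this raises $J$ by at most $\rho^2/8$. Then (16) gives

$$\min J'\le\min J-\rho^2/8+o(\rho^2).$$

Applying (16) again, every global minimizer for $X'$ has $v_e^\sigma\ge\rho/9$.

Let $\mathcal F_e$ be the set of data matrices for which $\|M-M^\circ\|_{\max}\le\xi$ and every global minimizer has $v_e^\sigma\ge\rho/9$. By (14), a data matrix lies in $\mathcal F_e$ for $O(n^\beta\log n/\rho)$ pairs $e\notin E^\sigma$.

Sum (15) over these sets. On the event of Lemma 1, the expected number of pairs that are false $\sigma$-edges of some global minimizer is at most $n^{\beta+\nu/2+o(1)}=o(n)$. Markov's inequality completes this case.

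*Step 4: The case $\nu=1$.* Here $\beta<1/2$. We first show that, for fixed $\gamma>0$ and every $i$,

$$|\{j:a_i+a_j\le-\gamma\}|=O(\log n). \tag{17}$$

Let $j\ne i$ be such a node, not adjacent to $i$ in $G$. Then $b_{ij}-a_i-a_j\ge\gamma/2$. If $ij\notin\hat E^{-\sigma}$, its $\sigma$-weight is at least $\gamma/2$.

Otherwise, let $x'$ be its $(-\sigma)$-weight. Move all of it to another learned $(-\sigma)$-edge. Then move $\sigma$-weight $x=\min\{\gamma/8,\omega_1/2\}$ to $ij$ from a true edge of weight $\omega+o(1)$. By (4), $J$ changes by at most $2x'^2-\gamma x/4$. Global optimality bounds $x'$ below by a positive constant. Since the degrees of both signs are $O(\log n)$, (17) follows.

Let $z_0=-\min_ia_i$. Both ends of a false edge have potential at most $z_0+o(1)$. If $z_0\le\varepsilon/4$, all false edges lie inside $\hat W$, and there are $O(n^{2\beta})=o(n)$ of them.

Suppose instead that $z_0>\varepsilon/4$. By (17), only $O(\log n)$ nodes have $a_i\le\varepsilon/8$, and every false edge meets one of them. It suffices to show that only $o(n)$ nodes can serve as the other end.

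Choose $\tau\in(0,1/2)$ so small that at least $n^{3/4}$ nodes have type $(1,1-\tau)$. For such a node $j$, Lemma 4(a) with accuracy $\tau/10$ gives

$$\ell_j(\bar a-\tau/2)\le(\omega+0.8\tau)d/2,\qquad\text{whereas}\qquad \mu+u_j-\bar u_j=(\omega+\tau)d/2+O(1).$$

By (11), $a_j^*\le\bar a-\tau/2$. By (13), most of these nodes have $a_j\le\bar a-\tau/4$, so (17) forces $z_0\le\bar a-\tau/8$. Lemma 3 and (13) now show that only $o(n)$ nodes have potential at most $z_0+o(1)$. The number of false edges is therefore $o(n\log n)=o(nd)$.

In both cases, every global minimizer misses $o(nd)$ true edges and has $o(nd)$ false edges. Hence $\mathrm{F1}\to1$. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Fix $\varepsilon_0>0$, and suppose that a local minimizer has $\mathrm{F1}\ge\varepsilon_0$. Lemma 2 gives a sign $\sigma$ with $\|h\|_1=o(n)$ and $\mu\ge-K$. The positive integer $K$ depends only on $\varepsilon_0$ and the fixed parameters.

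Consider the tree whose root $i$ has $K+2$ children joined by $\sigma$-edges, each child having six leaves joined by $(-\sigma)$-edges. At constant mean degree, any fixed tree occurs as a component $\Omega(n)$ times w.h.p. [13]. Each edge independently has a prescribed sign with probability at least $\zeta$, so the same holds for this signed tree. By Lemma 1(c), all but $o(n)$ of these components have $r_k\le1$ at every node $k$.

Take one such component. Its root has $\bar u_i=0$. If $\mu\ge2$, then (6) gives $h_i\ge1$. If $\mu<2$, each child $j$ has $u_j-\bar u_j=-5$, and (5) gives

$$2a_j^*\ge-y_j^\circ-\mu\ge2 .$$

Then (6) gives $h_i\ge-K+(K+2)-1=1$. Hence $\|h\|_1=\Omega(n)$, a contradiction. ∎

*Proof of Proposition 1.* For $i\ne j$ we have $|\kappa S_{ij}-A_{ij}|\le|R_{ij}|+\xi$. In Setting I this is $o(1)$ uniformly, by Lemma 1(b). In Setting II it is below $1/2$ for all but $o(n)$ pairs, by Lemma 1(c). ∎
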